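# The exact error of plug-in density level sets at every probability level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathscr L(t^{(p)})$ be the upper level set of a density $f$ on $\mathbb R^d$ with probability content $p$. It is commonly estimated by cutting a kernel estimate $\hat f_n$ at an empirical quantile of $\hat f_n(X_1),\dots,\hat f_n(X_n)$. Cadre, Pelletier and Pudlo obtained the limit in probability of the normalized volume of the symmetric difference, for smooth $f$, $d\ge2$ and almost every $p$. We give a deterministic equivalent of this volume for every Lipschitz density, every dimension and every $p$, including the critical levels at which clusters appear or merge. The equivalence comes with an exponential inequality, and under weaker conditions than theirs it holds almost surely and locally uniformly in $p$. For convergence in probability the bandwidth need only satisfy $nh_n^d\to\infty$ and $nh_n^{3d}\to0$, and we prove that the second condition cannot be weakened when $d\ge 2$. Finally, we compute the rates and constants at critical levels. There the estimated threshold can outperform the true one, even by a power of $nh_n^d$.

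*Index Terms* — Density level sets; Kernel estimate; Empirical quantile; Critical levels; Concentration.

*AMS Classification* — 62G07, 62G20, 62H30.

## 1 Introduction

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with law $\mu$ and density $f$. Following Hartigan (1975), one calls clusters the connected components of $\mathscr L(t)=\{f\ge t\}$. The level is usually specified through a probability $p\in(0,1)$, by taking the $(1-p)$-quantile $t^{(p)}$ of $f(X)$. Given a kernel estimate $\hat f_n$ with bandwidth $h_n$, Hyndman (1996) suggested estimating $t^{(p)}$ by the $(1-p)$-quantile $t_n^{(p)}$ of the values $\hat f_n(X_i)$. Writing $\mathscr L_n(t)=\{\hat f_n\ge t\}$ and $\lambda$ for Lebesgue measure, the error of the resulting set is
$$D_n(p)=\lambda\big(\mathscr L_n(t_n^{(p)})\,\Delta\,\mathscr L(t^{(p)})\big).$$

Theorem 2.3 of Cadre, Pelletier and Pudlo, hereafter CPP, identifies the limit in probability of $\sqrt{nh_n^d}\,D_n(p)$ for almost every $p$. It assumes that $d\ge2$, that $f$ is $C^2$ with bounded Hessian, no flat part and a null set of critical values, and that
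$$nh_n^d/(\log n)^{16}\to\infty,\qquad nh_n^{d+4}(\log n)^2\to0.\tag{1.1}$$

Their argument works at regular levels, meaning that $\nabla f$ does not vanish on $\{f=t\}$. So do the other exact results that we know of: the limit theorem of Cadre (2006), the central limit theorem of Mason and Polonik (2009), and the risk expansions of Samworth and Wand (2010), Doss and Weng (2018) and Qiao (2020). These concern either a known threshold or the threshold at which $\hat f_n$ integrates to $p$. Cadre also remarks that his fixed-level theorem extends to Lipschitz densities, still at almost every level.

Under margin conditions, rates without exact constants are known; see Rigollet and Vert (2009), Rinaldo et al. (2012) and Lei et al. (2013). The recent upper bounds of Ohn (2026) allow for saddle points, through a logarithmic factor. Yet critical levels are precisely those where the cluster structure changes, and an analysis that lets $p$ vary has to cross them.

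**A deterministic equivalent.** Add a small independent Gaussian noise to the score $\mathbb E\hat f_n(x)$ at $x=X$, and cut the noisy score at its own $(1-p)$-quantile. Let $R_n(p)$ be the probability that $X$ is then misclassified, divided by $t^{(p)}$. We prove that $D_n(p)/R_n(p)\to1$ for every $p$, assuming of $f$ only that it is Lipschitz (Theorem 2.1). Under the hypotheses of CPP, the convergence is almost sure and uniform on compact sets of values of $p$ (Corollary 2.2). For $d\geq2$, our condition $nh_n^{3d}\to0$ is necessary for a deterministic equivalent to exist in this generality (Theorem 2.3).

**Explicit rates.** Evaluating $R_n(p)$ recovers the theorem of CPP, with a correction to its constant. It also gives the exact rate at every $p$ for every analytic Lipschitz density, such as a Gaussian mixture. At a regular level, and when the bias is negligible, estimating the threshold has no first-order effect. At a critical level it can reduce the error, by a constant factor or by a power of $nh_n^d$ (Theorem 3.3).

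The general results are stated in Section 2 and the explicit rates in Section 3. Sections 4 to 6 contain the proofs, and the Appendix treats Morse densities.

## 2 Error of the level set and of the threshold

### 2.1 Notations

We set
$$\hat f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad \bar f_n=\mathbb E\hat f_n,\qquad \sigma_n=\frac{\|K\|_2}{\sqrt{nh_n^d}}.$$
Let $\mu_n$ be the empirical measure, $H(t)=\mu(f\le t)$ and $H_n(t)=\mu_n(\hat f_n\le t)$. The two thresholds are
$$t^{(p)}=\inf\{t:H(t)\ge1-p\},\qquad t_n^{(p)}=\inf\{t:H_n(t)\ge1-p\}.$$
Thus $t^{(p)}>0$ and $\mu(f>t^{(p)})\le p\le\mu(f\ge t^{(p)})$. Throughout, $Z$ is a standard normal variable independent of $X$, and $\Phi$ is its distribution function. We write $\mathscr H$ for the $(d-1)$-dimensional Hausdorff measure and $\omega_d$ for the volume of the unit ball.

**Assumption 1 [on $f$].** The density $f$ is Lipschitz, with constant $L$.

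**Assumption 2a [on $h_n$].** $nh_n^d\to\infty$ and $nh_n^{3d}\to0$.

**Assumption 2b [on $h_n$].** $nh_n^d\to\infty$ and $nh_n^{3d}(\log n)^2\to0$.

**Assumption 3 [on $K$].** The kernel is a bounded probability density vanishing outside the unit ball.

A Lipschitz density is bounded and vanishes at infinity. The function $\bar f_n$ is again an $L$-Lipschitz density, and $\|\bar f_n-f\|_\infty\le Lh_n$. Since $3d\ge d+4$ for $d\ge2$, the hypotheses of CPP imply Assumptions 1, 2b and 3, after a rescaling of $K$.

Put $s_n=\sigma_n\sqrt{t^{(p)}}$. Let $\tau_n^{(p)}$ be the unique solution of
$$\mathbb P\big(\bar f_n(X)+s_nZ\ge\tau_n^{(p)}\big)=p,$$
and define
$$R_n(p)=\frac1{t^{(p)}}\,\mathbb P\Big(\big\{f(X)\ge t^{(p)}\big\}\,\Delta\,\big\{\bar f_n(X)+s_nZ\ge\tau_n^{(p)}\big\}\Big).$$

### 2.2 Asymptotic behavior of $D_n(p)$ and $t_n^{(p)}$

The set and the threshold are controlled together through
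$$e_n(p)=\Big|\frac{D_n(p)}{R_n(p)}-1\Big|+\frac{|t_n^{(p)}-\tau_n^{(p)}|}{\sigma_n}.$$
Let $\delta_n=(h_n+\sigma_n)\log^{3/2}(1/\sigma_n)$. Assumption 2a says that $\sigma_n\to0$ and $h_n^d=o(\sigma_n)$, so it implies $\delta_n\to0$. Probabilities involving suprema are understood as outer probabilities.

**Theorem 2.1.** *Let $d\ge1$, let Assumptions 1, 2a and 3 hold, and let $J\subset(0,1)$ be compact. There are constants $c,C>0$ such that, for all large $n$, we have $\inf_{p\in J}R_n(p)\ge c\sigma_n$ and, for all $\eta\in[C\delta_n,1]$,*
$$\sup_{p\in J}\mathbb P\big(e_n(p)>\eta\big)\le C\exp\Big(-\frac{c\eta^2}{\sqrt{nh_n^{3d}}}\Big),\tag{2.1}$$
$$\mathbb P\Big(\sup_{p\in J}e_n(p)>\eta\Big)\le Cn^8\exp\Big(-\frac{c\eta^2}{\sqrt{nh_n^{3d}}}\Big).\tag{2.2}$$

The density may have critical points of any kind, and even flat parts. The bias need not be negligible. From (2.1), (2.2) and the Borel–Cantelli lemma we obtain the following.

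**Corollary 2.2.** *Under Assumptions 1, 2a and 3, $D_n(p)/R_n(p)\to1$ in probability for every $p\in(0,1)$. If Assumption 2b holds, then for every compact $J\subset(0,1)$, almost surely,*
$$\sup_{p\in J}e_n(p)=O\Big(\delta_n+\big(nh_n^{3d}\log^2n\big)^{1/4}\Big)\to0.$$

### 2.3 Sharpness of the bandwidth condition

The quantity $nh_n^{3d}$ already occurs in the variance bounds of Cadre (2006). At a single regular level it need not tend to $0$ for the error to stabilize. For a statement covering all densities and levels, it must.

**Theorem 2.3.** *Let $d\ge2$, and let $K$ satisfy Assumption 3 and be a nonincreasing function of $\|x\|$. Suppose that $h_n\to0$ and $\limsup nh_n^{3d}>0$. Then there are a Lipschitz density $f$, a probability $p\in(0,1)$ and constants $c,C_1>0$ such that, for infinitely many $n$,*
$$\mathbb P\big(D_n(p)\le C_1\sigma_n\big)\ge c\quad\text{and}\quad\mathbb P\big(D_n(p)\ge2C_1\sigma_n\big)\ge c.$$
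*In particular, no deterministic sequence $a_n$ satisfies $D_n(p)/a_n\to1$ in probability.*

## 3 Explicit rates

In this section Assumptions 1, 2a and 3 are in force, and $t=t^{(p)}$. Limits and equivalences of random quantities hold in probability, and almost surely under Assumption 2b. Two of the statements also use the following condition.

**Assumption 4 [on the bias].** $\|\bar f_n-f\|_\infty=o(\sigma_n)$.

It holds if $nh_n^{d+2}\to0$. It also holds if $\nabla f$ is Lipschitz, $K$ is centered and $nh_n^{d+4}\to0$, as in CPP.

### 3.1 Levels where $H$ is differentiable

**Corollary 3.1.** *Let Assumption 4 hold and let $H$ be continuous. If $H$ has a finite or infinite derivative at $t$, which is the case for almost every $p$, then*
$$\sqrt{nh_n^d}\,D_n(p)\to\sqrt{\frac2{\pi t}}\,\|K\|_2\,H'(t).\tag{3.1}$$
*If Assumption 2b holds, $J\subset(0,1)$ is compact and $H$ is $C^1$ near $\{t^{(p)}:p\in J\}$, then almost surely the convergence is uniform on $J$.*

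At a regular level of a $C^1$ density, the coarea formula turns the limit into
$$\sqrt{\frac{2t}\pi}\,\|K\|_2\int_{\{f=t\}}\frac{d\mathscr H}{\|\nabla f\|}.$$
This is Theorem 2.3 of CPP, except that the factor $t$ printed there should be $\sqrt t$, in agreement with Theorem 2.1 of Cadre (2006).

The next result keeps the bias. For $d\ge3$ it covers the usual choice $h_n\asymp n^{-1/(d+4)}$, which (1.1) excludes.

**Corollary 3.2.** *Suppose that $f$ is $C^2$, $t$ is regular, $K$ is radial and $h_n^2/\sigma_n\to\zeta\in[0,\infty)$. Let $\nu$ be the measure $\|\nabla f\|^{-1}d\mathscr H$ on $\{f=t\}$. Put $b=\frac\zeta2\big(\int x_1^2K\big)\operatorname{tr}\nabla^2f$, and let $\bar b$ be the $\nu$-average of $b$. Then*
$$\frac{t_n^{(p)}-t}{\sigma_n}\to\bar b,\qquad\frac{D_n(p)}{\sigma_n}\to\int\mathbb E\big|b-\bar b+\sqrt t\,Z\big|\,d\nu.$$

Doss and Weng (2018, Section 3) ask how the empirical quantile compares with the threshold defined by integrating $\hat f_n$. Their expansion for the latter contains a further shift, proportional to $\int_{\mathscr L(t)}b\,d\lambda$. Corollary 3.2 shows that, for $d\ge3$, the empirical quantile has no such term.

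### 3.2 Critical levels

The geometry of $f$ enters only through the volumes
$$V_+(y)=\lambda(t<f<t+y),\qquad V_-(y)=\lambda(t-y<f<t).$$
We compare $D_n(p)$ with $D_n^*=\lambda(\mathscr L_n(t)\Delta\mathscr L(t))$, the error made with the true threshold. For $\gamma\ge0$, let $M_\gamma(a)=\mathbb E\big[(a+Z)^\gamma\mathbf 1\{a+Z>0\}\big]$.

**Theorem 3.3.** *Let Assumption 4 hold. Suppose that $\mu(f=t)=0$ and that $V_+$ and $V_-$ are regularly varying at $0$, with indices $\gamma_+$ and $\gamma_-$.*

*(i) Suppose that $V_\pm\sim c_\pm V$ at $0$, with $c_\pm\in(0,\infty)$, and write $\gamma=\gamma_\pm$. Let $a^*$ be the unique root of $c_+M_\gamma(a)=c_-M_\gamma(-a)$. Then $(t_n^{(p)}-t)/s_n\to a^*$ and*
$$D_n(p)\sim2c_+M_\gamma(a^*)V(s_n),\qquad D_n^*\sim(c_++c_-)M_\gamma(0)V(s_n).$$
*The limit of $D_n(p)/D_n^*$ is at most $2\sqrt{c_+c_-}/(c_++c_-)$, hence is less than $1$ whenever $c_+\ne c_-$.*

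*(ii) Suppose that $V_-/V_+\to\infty$ at $0$, and put $\alpha_n=\sqrt{2\log(V_-(s_n)/V_+(s_n))}$. Then $t_n^{(p)}-t\sim\alpha_ns_n$ and*
$$D_n(p)\sim2V_+(\alpha_ns_n),\qquad D_n^*\sim M_{\gamma_-}(0)V_-(s_n),\qquad D_n(p)/D_n^*\to0.$$
*If $V_+/V_-\to\infty$, the same holds with the subscripts exchanged and the sign of $t_n^{(p)}-t$ reversed.*

**Analytic densities.** The volume of the fibers of a bounded subanalytic family is a polynomial in subanalytic functions of the parameter and their logarithms (Lion and Rolin, 1998; Comte et al., 2000). If $f$ is real analytic, Puiseux expansion therefore gives $V_\pm(y)\sim c_\pm y^{\gamma_\pm}|\log y|^{k_\pm}$. Hence Theorem 3.3 applies to every $p\in(0,1)$.

**Merging clusters.** Let $f$ be $C^3$, with nondegenerate critical points in $\{f>0\}$. If $d\ge3$, Lemma A.1 shows that (3.1) holds for every $p$, and locally uniformly under Assumption 2b. If $d=2$ and $\{f=t\}$ contains saddle points $x_1,\dots,x_k$ with $k\ge1$, the same lemma and part (i) give a different rate:
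$$\frac{\sqrt{nh_n^2}}{\log(nh_n^2)}\,D_n(p)\to\sqrt{\frac{2t}\pi}\,\|K\|_2\sum_{j=1}^k|\det\nabla^2f(x_j)|^{-1/2}.$$

**Birth of a cluster.** Let $f$ be $C^1$, with $f(x)=t-\|x-x_0\|^k$ near $x_0$ for some $k>d$. Suppose that $\nabla f\neq0$ on $\Sigma=\{f=t\}\setminus\{x_0\}$, and put $I=\int_\Sigma\|\nabla f\|^{-1}d\mathscr H$. Then $V_-(y)\sim\omega_dy^{d/k}$ and $V_+(y)\sim Iy$. By part (ii),
$$D_n(p)\sim2I\|K\|_2\sqrt{t\Big(1-\frac dk\Big)\frac{\log(nh_n^d)}{nh_n^d}},\qquad\text{whereas}\qquad D_n^*\asymp(nh_n^d)^{-d/(2k)}.$$
For $d=1$ and $k=2$ this is an ordinary local mode. Rigollet and Vert (2009) add an offset to a known threshold to deal with flat parts. Here the empirical quantile produces an offset by itself, with the appropriate sign.

## 4 Proof of Theorem 2.1: the deterministic equivalent

Fix $p\in J$. We drop the index $n$ from deterministic quantities and write $t=t^{(p)}$, $\tau=\tau_n^{(p)}$, $\mathscr L=\mathscr L(t)$ and $\ell=\sqrt{\log(1/\sigma)}$. All statements are for large $n$. Neither the constants $c,C$ nor the meaning of "large" depend on $p\in J$, because $p$ and $t$ are bounded away from $0$ on $J$.

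The usual arguments bound the volume of a thin band around $\{f=t\}$ from above, which requires a condition on the gradient. We use only a lower bound on this volume, and we measure every error relative to the mass of the points whose classification is uncertain.

### 4.1 Auxiliary results on the Gaussian model

**Lemma 4.1.** *Let $\phi$ be $f$ or $\bar f$. If $\theta>0$ and $\mu(\phi\ge\theta)\ge p/2$, then $\lambda(\theta-y<\phi<\theta)\ge cy$ for all $y>0$.*

*Proof.* The compact set $S=\{\phi\ge\theta\}$ has volume at least $p/(2\|f\|_\infty)$. The band contains every point outside $S$ at distance less than $y/L$ from $S$. By the Brunn–Minkowski inequality, these points have volume at least $d\,\omega_d^{1/d}\lambda(S)^{1-1/d}y/L$. □

For $\theta\in\mathbb R$, put $z_\theta=(\bar f-\theta)/s$ and
$$q(\theta)=\int\Phi(z_\theta)\,d\mu,\qquad u(\theta)=\int\Phi(-|z_\theta|)\,d\mu,$$
$$r_{\rm out}(\theta)=\int_{\mathscr L^c}\Phi(z_\theta)\,d\mu,\qquad r_{\rm in}(\theta)=\int_{\mathscr L}\Phi(-z_\theta)\,d\mu,\qquad r=r_{\rm out}+r_{\rm in}.$$
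Then $q(\tau)=p$, $r(\tau)=tR_n(p)$ and $u\le r$. Since $\Phi(z_\theta(x))$ decreases in $\theta$ for every $x$,
$$|g(\theta)-g(\theta')|\le|q(\theta)-q(\theta')|\qquad\text{for }g\in\{u,r_{\rm out},r_{\rm in}\}.\tag{4.1}$$

**Lemma 4.2.** *We have (i) $|\tau-t|\le Lh+3s\ell$ and (ii) $u(\tau)\ge c\sigma$. Moreover, (iii) for each $\eta\in(0,1/2]$ there are $\theta_-<\tau<\theta_+$ with*
$$q(\theta_\pm)=p\mp\eta u(\tau),\qquad|\theta_\pm-\tau|\le4\eta s.$$

*Proof.* (i) Let $w=Lh+3s\ell$, and note that $\Phi(-2\ell)\le\sigma^2$. On $\{f>t-s\}$ we have $z_{t-w}\ge2\ell$. By Lemma 4.1,
$$q(t-w)\ge\mu(f>t-s)-\sigma^2\ge p+c\sigma-\sigma^2>p.$$
Likewise $q(t+w)\le\mu(f\ge t+s)+\sigma^2$. Either $\mu(f\ge t+s)<p/2$, or Lemma 4.1 gives $\mu(f\ge t+s)\le\mu(f>t)-c\sigma\le p-c\sigma$. In both cases $q(t+w)<p$.

(ii) We may assume that $u(\tau)\le p/2$. Then $\mu(\bar f\ge\tau)\ge q(\tau)-u(\tau)\ge p/2$, so the set $\{\tau-s<\bar f<\tau\}$ has volume at least $cs$. On this set $\Phi(-|z_\tau|)\ge\Phi(-1)$, and $f\ge t/2$ by (i).

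(iii) On the closed interval $\{\theta:|q(\theta)-p|\le\eta u(\tau)\}$, inequality (4.1) gives $u(\theta)\ge u(\tau)/2$. Since $\Phi'(z)\ge\Phi(-|z|)/2$ for all $z$, we have there
$$-q'(\theta)\ge\frac{u(\theta)}{2s}\ge\frac{u(\tau)}{4s}.$$
The interval is therefore contained in $[\tau-4\eta s,\tau+4\eta s]$, and we take its endpoints. □

Call $\theta$ *admissible* if $|\theta-t|\le Lh+5s\ell$. The levels $t$ and $\theta_\pm$ are admissible.

### 4.2 Auxiliary results on the Poissonized estimate

As in Mason and Polonik (2009), we use Poissonization to make distant regions independent. Let $N$ be a Poisson variable with mean $n$, independent of the sample, and set
$$\Pi=\sum_{i\le N}\delta_{X_i},\qquad\tilde f(x)=\frac1{nh^d}\sum_{i\le N}K\Big(\frac{x-X_i}h\Big).$$
The variable $\tilde f(x)$ is compound Poisson, with mean $\bar f(x)$ and jumps bounded by $C\sigma^2$. Its variance $v(x)^2=(nh^d)^{-1}\int K(y)^2f(x-hy)\,dy$ satisfies
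$$|v(x)^2-\sigma^2f(x)|\le Lh\sigma^2,\qquad v(x)^2\le C\sigma^2\bar f(x).\tag{4.2}$$
By Bernstein's inequality, there is a constant $A\ge2$ such that, for all $x$,
$$\mathbb P\big(|\tilde f(x)-\bar f(x)|\ge As\ell\big)\le2\sigma^2.\tag{4.3}$$

We also use Cramér's estimate in the following form (Döring et al., 2022, Theorem 2.1). Let $\xi$ be centered with unit variance, and suppose that its $j$-th cumulant is at most $(j-2)!\,\varepsilon^{j-2}$ in absolute value for every $j\ge3$. Then, with universal constants,
$$\mathbb P(\xi\ge y)=\Phi(-y)\,e^{O(\varepsilon y^3)}\big(1+O(\varepsilon(1+y))\big),\qquad0\le y\le c/\varepsilon.\tag{4.4}$$

**Lemma 4.3.** *Let $\theta$ be admissible, and let $\theta'$ be $\theta$ or $\theta-K(0)/(nh^d)$. For every $x\in\mathbb R^d$,*
$$\big|\mathbb P(\tilde f(x)\ge\theta')-\Phi(z_\theta(x))\big|\le C\delta\,\Phi(-|z_\theta(x)|)+C\sigma^2.$$

*Proof.* Write $z=z_\theta(x)$ and $v=v(x)$. If $|z|>2A\ell$, then by (4.3) both terms on the left are within $2\sigma^2$ of $\mathbf 1\{z>0\}$.

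Suppose that $|z|\le2A\ell$. Then $|f(x)-t|\le C(h+\sigma\ell)$, and (4.2) gives $v/s=1+O(h+\sigma\ell)$. Hence $z'=(\bar f(x)-\theta')/v$ satisfies $|z'-z|\le C(h+\sigma\ell)\ell$. The derivative of $\log\Phi$ is $O(\ell)$ on $[-3A\ell,3A\ell]$, so
$$\Phi(\pm z')=\Phi(\pm z)(1+O(\delta)).$$
The $j$-th cumulant of $\xi=(\tilde f(x)-\bar f(x))/v$ is at most $(C\sigma^2/v)^{j-2}\le(C\sigma)^{j-2}$. We apply (4.4) to $\xi$ and $-\xi$, passing to a limit in $y$ for strict inequalities, and obtain
$$|\mathbb P(\xi\ge-z')-\Phi(z')|\le C\sigma\ell^3\,\Phi(-|z'|).$$
The last two displays prove the lemma. □

Partition $\mathbb R^d$ into a grid of cubes $Q$ of side $2h$. The next lemma rests on the standard coloring argument; see for instance Janson (2004).

**Lemma 4.4.** *For each $Q$, let $Y_Q\ge0$ be a function of the restriction of $\Pi$ to the $h$-neighborhood of $Q$. Suppose that $\sum_Q\mathbb EY_Q<\infty$ and $\sum_Q\mathbb E[Y_Q^2e^{Y_Q}]\le W$. Then, for $0<y\le W$,*
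$$\mathbb P\Big(\Big|\sum_Q(Y_Q-\mathbb EY_Q)\Big|>y\Big)\le Ce^{-cy^2/W}.$$

*Proof.* Split the cubes into $3^d$ classes according to their indices modulo $3$. Within a class the $Y_Q$ are independent. The inequality $e^a\le1+a+a^2e^{|a|}$ gives
$$\log\mathbb Ee^{\beta(Y_Q-\mathbb EY_Q)}\le\beta^2\,\mathbb E[Y_Q^2e^{Y_Q}],\qquad|\beta|\le1.$$
Apply Chernoff's bound to each class, with deviation $3^{-d}y$ and $\beta=\pm3^{-d}y/(2W)$. □

**Proposition 4.5.** *Let $\theta$ be admissible and $C\delta\le\eta\le1$. With probability at least $1-C\exp(-c\eta^2\sigma/h^d)$,*
$$\begin{aligned}
|t\lambda(\mathscr L_n(\theta)\setminus\mathscr L)-r_{\rm out}(\theta)|&\le\eta\,(r(\theta)+\sigma),\\
|t\lambda(\mathscr L\setminus\mathscr L_n(\theta))-r_{\rm in}(\theta)|&\le\eta\,(r(\theta)+\sigma),\\
|\mu_n(\mathscr L_n(\theta))-q(\theta)|&\le\eta\,(u(\theta)+\sigma).
\end{aligned}$$

*Proof.* Put $\bar r=r(\theta)+\sigma$, $\bar u=u(\theta)+\sigma$ and $\tilde{\mathscr L}=\{\tilde f\ge\theta\}$.

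*Step 1: reduction to the Poisson sample.* We use a classical monotonicity argument (Mitzenmacher and Upfal, 2005, Chapter 5). Compute the three statistics from $X_1,\dots,X_k$, keeping $n$ and $h$ fixed in all normalizations. Since $K\ge0$, each is monotone in $k$, and so is the probability of any one-sided deviation. Both $\mathbb P(N\ge n)$ and $\mathbb P(N\le n)$ are at least $1/2$. Hence such a probability for $k=n$ is at most twice its value for $k=N$. We may thus replace $\mathscr L_n(\theta)$ by $\tilde{\mathscr L}$, and $\mu_n$ by $\Pi/n$.

*Step 2: the volumes.* Let $\pi(x)=\mathbb P(x\in\tilde{\mathscr L}\Delta\mathscr L)$. Since $\sigma\le\delta$, Lemma 4.3 yields
$$\int_{\mathscr L^c}\pi\,d\mu=r_{\rm out}(\theta)+O(\delta\bar r),\qquad\int_{\mathscr L}\pi\,d\mu=r_{\rm in}(\theta)+O(\delta\bar r).$$
We claim that $\int|f-t|\pi\,d\lambda\le C\delta\bar r$, so that $d\mu$ may be replaced by $t\,d\lambda$ in both formulas. Put $w=2Lh+(A+5)s\ell\le C\delta$, and split $\mathbb R^d$ into three regions.

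- The region $\{|f-t|\le w\}$ contributes at most $(2w/t)\int\pi\,d\mu\le C\delta\bar r$.
- On $\{|f-t|>w,\ f\ge t/2\}$ we have $|f-t|\le f$, and $\pi\le2\sigma^2$ by (4.3). This region contributes at most $2\sigma^2$.
- On $\{f<t/2\}$, Chebyshev's inequality and (4.2) give $\pi\le C\sigma^2\bar f$. This region contributes at most $C\sigma^2$.

The claim follows, and so the means of the two volumes are as required.

Now let $Y_Q\in[0,1]$ be the fraction of $Q$ covered by $\tilde{\mathscr L}\setminus\mathscr L$, or by $\mathscr L\setminus\tilde{\mathscr L}$. Lemma 4.4 applies with $W=C\bar r/h^d$ and $y=c\eta W$. It proves the first two inequalities.

*Step 3: the empirical mass.* By Mecke's formula and Lemma 4.3,
$$\mathbb E\,\Pi(\tilde{\mathscr L})=n\int\mathbb P\Big(\tilde f(x)+\frac{K(0)}{nh^d}\ge\theta\Big)\,d\mu(x)=n\big(q(\theta)+O(\delta\bar u)\big).$$
With $S=\{\bar f\ge\theta\}$, write
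$$\Pi(\tilde{\mathscr L})=\Pi(S)+\Pi(\tilde{\mathscr L}\setminus S)-\Pi(S\setminus\tilde{\mathscr L}).$$
It suffices to show that, with the stated probability, each term is within $\eta n\bar u/6$ of its mean. The first term is Poisson with mean at most $n$. It fails this requirement with probability at most $2\exp(-c\eta^2n\sigma^2)$, and $n\sigma^2\ge\sigma/h^d$.

The other two terms have mean at most $Cn\bar u$, again by Mecke's formula and Lemma 4.3. Consider either of them. Put $m=\|f\|_\infty n(2h)^d\asymp\sigma^{-2}$, and let $mY_Q$ be the number of points that it counts in $Q$. Then $Y_Q\le T:=\Pi(Q)/m$, where $\mathbb ET=n\mu(Q)/m\le1$. Hence
$$\mathbb E[Y_Q^2e^{Y_Q}]\le3e^3\,\mathbb EY_Q+\mathbb E\big[T^2e^T\mathbf 1\{T>3\}\big].$$
We have $\mathbb Ee^{4T}\le C$, and $\mathbb P(T>2)\le1/m$ by Chebyshev's inequality. The Poisson identity $\mathbb E[Tg(T)]=\mathbb ET\,\mathbb Eg(T+1/m)$ and the Cauchy–Schwarz inequality bound the last term by
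$$\mathbb ET\;\mathbb E\big[e^{2T+2}\mathbf 1\{T>2\}\big]\le C\sigma\,n\mu(Q)/m.$$
Summing over $Q$, we see that Lemma 4.4 applies with $W=C\bar u/h^d$. The choice $y=c\eta W$ completes the proof. □

### 4.3 Proof of Theorem 2.1

By Lemma 4.2, $tR_n(p)=r(\tau)\ge u(\tau)\ge c\sigma$, which is the first assertion.

Let $C\delta\le\eta\le1/2$, and take $\theta_\pm$ from Lemma 4.2. By (4.1), $u(\theta_\pm)+\sigma\le Cu(\tau)$ and $r(\theta_\pm)+\sigma\le Cr(\tau)$. Apply Proposition 4.5 at both levels, with a small multiple of $\eta$ in place of $\eta$. We obtain an event $\Omega(p)$, of probability at least $1-C\exp(-c\eta^2\sigma/h^d)$, on which
$$\mu_n(\mathscr L_n(\theta_-))\ge p+\eta u(\tau)/2,\qquad\mu_n(\mathscr L_n(\theta_+))\le p-\eta u(\tau)/2,\tag{4.5}$$
and, using (4.1) once more,
$$|t\lambda(\mathscr L_n(\theta)\setminus\mathscr L)-r_{\rm out}(\tau)|\le2\eta r(\tau),\qquad|t\lambda(\mathscr L\setminus\mathscr L_n(\theta))-r_{\rm in}(\tau)|\le2\eta r(\tau)\tag{4.6}$$
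for $\theta=\theta_\pm$. Both volumes are monotone in $\theta$, so (4.6) holds on all of $[\theta_-,\theta_+]$.

By (4.5), this interval contains $t_n^{(p')}$ whenever $|p'-p|<\eta u(\tau)/2$. For all such $p'$ we therefore have, on $\Omega(p)$,
$$|t_n^{(p')}-\tau|\le4\eta s,\qquad\big|\lambda\big(\mathscr L_n(t_n^{(p')})\Delta\mathscr L\big)-R_n(p)\big|\le4\eta R_n(p).\tag{4.7}$$
Taking $p'=p$ gives $e_n(p)\le C\eta$. Since $\sigma/h^d=\|K\|_2/\sqrt{nh^{3d}}$, inequality (2.1) follows after rescaling $\eta$.

To prove (2.2), consider the map
$$p\mapsto\big(p,\ t^{(p)},\ \tau_n^{(p)},\ \lambda(\mathscr L(t^{(p)}))\big),$$
which sends $J$ into a fixed bounded subset of $\mathbb R^4$. There is a set $J_n\subset J$ of at most $Cn^8$ points whose images form an $n^{-2}$-net of the image of $J$.

Let $p'\in J$, and let $p\in J_n$ have its image within $n^{-2}$ of that of $p'$. The level sets of $f$ are nested, so $\lambda(\mathscr L(t^{(p)})\Delta\mathscr L(t^{(p')}))\le n^{-2}$. From the formula
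$$R_n(p)=\frac1t\int\Big|\Phi\Big(\frac{\bar f-\tau}{\sigma\sqrt t}\Big)-\mathbf 1_{\mathscr L}\Big|\,d\mu$$
we then get $|R_n(p)-R_n(p')|\le Cn^{-2}/\sigma$. As $n^{-1}\le C\sigma^2$, all these differences are $O(\sigma^3)=o(\eta\sigma)$. Thus (4.7) applies, and gives $e_n(p')\le C\eta$ on $\Omega(p)$. A union bound over $J_n$ proves (2.2). □

## 5 Proof of Theorem 2.3: failure of concentration

The density has two components. The first carries the level set, and has no bias near its boundary. The second has a mode at height $t$, so flat that the noise in a bounded number of kernel windows affects the error at first order.

### 5.1 Construction

Pass to a subsequence $(n_k)$ along which $h^d\ge c_0\sigma$ for some $c_0>0$, and write $h_k,\sigma_k$ for the corresponding values. Since $d\ge2$, we have $\sigma_k=o(h_k)$. Let $A\ge2$ be a constant to be chosen. Thinning the subsequence, we may assume that
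$$2Ah_1\le1,\qquad h_{k+1}\le h_k/2,\qquad 2Ah_{k+1}\le\sigma_k.$$
Define
$$\psi(y)=(y-1)_++\sum_k\min\{(y-Ah_k)_+,\,Ah_k\}.$$
This function is nondecreasing, $1$-Lipschitz and positive on $(0,\infty)$. Moreover,
$$\psi\le\sigma_k\ \text{ on }[0,Ah_k],\qquad\psi\ge Ah_k\ \text{ on }[2Ah_k,\infty).\tag{5.1}$$
Set
$$F_1(x)=\min\Big\{2,\Big(1-d\int_1^{\|x\|}y^{1-d}\,dy\Big)_+\Big\},\qquad F_2(x)=\big(1-\psi(\|x-x_0\|)\big)_+.$$
The function $F_1$ is Lipschitz, compactly supported, and harmonic near the unit sphere. Let $U$ be the $1$-neighborhood of its support, and choose $x_0$ so that $B(x_0,4)\cap U=\emptyset$.

Let $f=t(F_1+F_2)$, where $t$ is the normalizing constant, and let $p=\mu(B(0,1))$. Then $t^{(p)}=t$, and $\mathscr L=\mathscr L(t)$ consists of the closed unit ball and the point $x_0$. Note that $t$ lies between two positive constants independent of $A$.

From now on $n=n_k$ with $k$ large. Constants do not depend on $A$ unless we say so, although the meaning of "large" may.

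### 5.2 The first component

Fix $a\in\mathbb R$ and let $\theta=t+a\sigma$. Since $K$ is radial, the mean value property gives $\bar f=f$ on a fixed neighborhood of the unit sphere. On the rest of $U$, $|f-t|$ is bounded away from $0$. Hence $|\bar f-f|\le|f-\theta|/2$ on $U$.

Also, $\mathbb E(\hat f_n(x)-\bar f(x))^2\le C\sigma^2$, and this remains true conditionally on $X_1=x$. With or without this conditioning, therefore,
$$\mathbb P\big(x\in\mathscr L_n(\theta)\Delta\mathscr L(\theta)\big)\le\min\{1,\,C\sigma^2(f(x)-\theta)^{-2}\},\qquad x\in U.$$
We integrate, using $\lambda(U\cap\{|f-\theta|\le y\})\le Cy$ and $n^{-1/2}\le C\sigma$, and obtain
$$\mathbb E\lambda\big(U\cap(\mathscr L_n(\theta)\Delta\mathscr L(\theta))\big)+\mathbb E\big|\mu_n(U\cap\mathscr L_n(\theta))-\mu(U\cap\mathscr L(\theta))\big|\le C\sigma,$$
where $C$ does not depend on $a$. The set $U\cap\mathscr L(\theta)$ is a ball centered at $0$, of radius $1-(a+o(1))\sigma/(dt)$.

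By Markov's inequality, we can thus choose $\kappa$, then $C_1$, then $\kappa'$, so that the following three properties hold on an event $G$ with $\mathbb P(G)\ge3/4$:

(a) $\mu_n(U\cap\mathscr L_n(t+\kappa\sigma))<p<\mu_n(U\cap\mathscr L_n(t-\kappa\sigma))$;

(b) $\lambda(U\cap(\mathscr L_n(\theta)\Delta\mathscr L))\le C_1\sigma$ whenever $|\theta-t|\le\kappa\sigma$;

(c) $\lambda(\mathscr L\setminus\mathscr L_n(t+\kappa'\sigma))\ge2C_1\sigma$.

For (b), it suffices by monotonicity to control the two extreme values of $\theta$. The event $G$ depends only on the observations falling in $U$.

### 5.3 Proof of Theorem 2.3

Let $B=B(x_0,(2A+2)h)$, $S=B(x_0,2)$ and $\beta=\mu(B)/\mu(S)$, so that $\beta\to0$. For a constant $M$ to be chosen, let $\mathbb P_\pm$ be the law of an $n$-sample from the density
$$f_\pm=f\,\big(1\pm M\sigma(\mathbf 1_B-\beta\mathbf 1_S)\big).$$
As $f_\pm=f$ on $U$, we have $\mathbb P_\pm(G)\ge3/4$. The $\chi^2$-divergence of $f_\pm$ from $f$ is at most $M^2\sigma^2\mu(B)\le C(A,M)/n$. By the Cauchy–Schwarz inequality, every event $E$ satisfies
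$$\mathbb P(E)\ge e^{-C(A,M)}\,\mathbb P_\pm(E)^2.\tag{5.2}$$

The translates and dilates of $K$ form a VC-subgraph class, because $K$ is a monotone function of $\|x\|^2$. For such a class, the expected supremum of the empirical process is at most a constant times the $L^2$-norm of an envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). With $B'=B(x_0,(2A+1)h)$ and the envelopes $\|K\|_\infty\mathbf 1_B$ and $\|K\|_\infty$, this gives
$$\mathbb E_\pm\sup_{B'}|\hat f_n-\mathbb E_\pm\hat f_n|\le CA^{d/2}\sigma,\qquad\mathbb E_\pm\sup_{\mathbb R^d}|\hat f_n-\mathbb E_\pm\hat f_n|\le C\sigma h^{-d/2}\le Ch.$$
So there is a constant $C_2$ such that, with $\mathbb P_\pm$-probability at least $1/2$, the event $G$ occurs and the two suprema are at most $C_2A^{d/2}\sigma$ and $C_2h$ respectively. Call this event $E_\pm$.

Now choose $A$, and then $M$, so that
$$tA\ge4C_2,\qquad c_0\,\omega_d(A-1)^d\ge2C_1,\qquad t(M/2-2)-C_2A^{d/2}>\max(\kappa,\kappa').$$

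We have $\mathbb E_-\hat f_n\le t(1-M\sigma/2)$ on $B'$. By (5.1) and $\sigma=o(h)$, we have $\mathbb E_-\hat f_n\le t(1-Ah/2)$ outside $U\cup B'$. On $E_-$, it follows that $\hat f_n<t-\kappa\sigma$ outside $U$. Then (a) gives $|t_n^{(p)}-t|\le\kappa\sigma$, and (b) gives $D_n(p)\le C_1\sigma$.

On the ball $B''=B(x_0,(A-1)h)$, (5.1) gives $\mathbb E_+\hat f_n\ge t+t(M/2-2)\sigma$. On $E_+$, it follows that $\hat f_n\ge t+\kappa'\sigma$ throughout $B''$. If $t_n^{(p)}\le t+\kappa'\sigma$, then $D_n(p)\ge\lambda(B'')\ge2C_1\sigma$. Otherwise the same bound follows from (c).

Applying (5.2) to $E_-$ and $E_+$ proves the theorem. □

## 6 Proofs for Section 3: evaluation of $R_n(p)$

### 6.1 Preliminaries

By Theorem 2.1 and Corollary 2.2, it suffices to evaluate $R_n(p)$ and $\tau$. We keep the notation of Section 4. In all three statements $\mu(f=t)=0$, so $\mu(\mathscr L)=p$ and $q-p=r_{\rm out}-r_{\rm in}$. Thus $\tau$ is the unique zero of the decreasing function $r_{\rm out}-r_{\rm in}$, and
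$$tR_n(p)=2r_{\rm in}(\tau).\tag{6.1}$$

For $y\in\mathbb R$, let $m_\pm(y)=\mu(0<\pm(f-t)<y)$, so that $m_\pm(y)\sim tV_\pm(y)$ as $y\downarrow0$. Put $I_\pm(a)=\mathbb E\,m_\pm(s(a+Z))$ and $\varepsilon=\|\bar f-f\|_\infty/s$. Under Assumption 4, $\varepsilon\to0$. Conditioning on $Z$ gives
$$\begin{aligned}
I_+(a-\varepsilon)&\le r_{\rm in}(t+as)\le I_+(a+\varepsilon),\\
I_-(-a-\varepsilon)&\le r_{\rm out}(t+as)\le I_-(-a+\varepsilon).
\end{aligned}\tag{6.2}$$
Under Assumption 4, (6.2) and Lemma 4.1 show that $r(t)\ge c\,m_-(s)\ge c\sigma$. Proposition 4.5 with $\theta=t$ then yields
$$tD_n^*\sim r_{\rm in}(t)+r_{\rm out}(t),\tag{6.3}$$
in probability under Assumption 2a and almost surely under Assumption 2b.

### 6.2 Proof of Theorem 3.3

The functions $m_\pm$ are bounded, nondecreasing and regularly varying at $0$. Hence $m_\pm(2y)\le Cm_\pm(y)$ for all $y>0$, and by iteration
$$m_\pm(xy)\le C(1+|x|)^Cm_\pm(y),\qquad x\in\mathbb R,\ y>0.\tag{6.4}$$
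By dominated convergence,
$$I_\pm(a_n)\sim tV_\pm(s)\,M_{\gamma_\pm}(a)\qquad\text{whenever }a_n\to a\in\mathbb R.\tag{6.5}$$
Together with (6.2) and (6.3), this gives both equivalents of $D_n^*$.

(i) By (6.2) and (6.5),
$$\frac{(r_{\rm out}-r_{\rm in})(t+as)}{tV(s)}\to c_-M_\gamma(-a)-c_+M_\gamma(a).$$
The limit is continuous and strictly decreasing in $a$, and it changes sign. Therefore $(\tau-t)/s\to a^*$, and (6.1) gives $R_n(p)\sim2c_+M_\gamma(a^*)V(s)$.

The function $M_\gamma$ is the convolution of the log-concave functions $y^\gamma\mathbf 1\{y>0\}$ and $\Phi'$, so it is log-concave. Consequently
$$2c_+M_\gamma(a^*)=2\sqrt{c_+c_-M_\gamma(a^*)M_\gamma(-a^*)}\le2\sqrt{c_+c_-}\,M_\gamma(0).$$

(ii) Let $\varrho=V_-(s)/V_+(s)$, so that $\varrho\to\infty$ and $\alpha=\sqrt{2\log\varrho}$. By regular variation $\varrho\le s^{-C}$, hence $\alpha s\to0$. Let $a=a_n\sim\beta\alpha$ for a fixed $\beta>0$. By (6.4) and dominated convergence,
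$$I_+(a)\sim m_+(as)\sim\beta^{\gamma_+}m_+(\alpha s),\qquad m_+(\alpha s)=m_+(s)\,\varrho^{o(1)}.\tag{6.6}$$
On the other side of the level,
$$\Phi(-a-1)\le\frac{I_-(-a)}{m_-(s)}\le C\,\mathbb E\big[(1+Z)^C\mathbf 1\{Z>a\}\big],$$
and both bounds equal $\varrho^{-\beta^2+o(1)}$.

By (6.2), the ratio $r_{\rm out}/r_{\rm in}$ at the level $t+\beta\alpha s$ is therefore $\varrho^{1-\beta^2+o(1)}$. It tends to $\infty$ if $\beta<1$ and to $0$ if $\beta>1$. Hence $\tau-t\sim\alpha s$. Now (6.1), (6.2) and (6.6) give
$$R_n(p)\sim2V_+(\alpha s)=V_-(s)\,\varrho^{-1+o(1)}.$$
The case $V_+/V_-\to\infty$ is symmetric. □

### 6.3 Proof of Corollaries 3.1 and 3.2

*Corollary 3.1.* Since $f$ and $H$ are continuous, $H$ is a homeomorphism from $[0,\max f]$ onto $[0,1]$. Its inverse is monotone, hence differentiable almost everywhere. So $H'(t^{(p)})$ exists in $(0,\infty]$ for almost every $p$. By Lemma 4.1, the derivative is positive whenever it exists.

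If $H'(t)<\infty$, apply Theorem 3.3(i) with $V(y)=y$ and $c_\pm=H'(t)/t$. Then $a^*=0$ and $M_1(0)=(2\pi)^{-1/2}$, which gives (3.1). If $H'(t)=\infty$, then whatever the sign of $\tau-t$, (6.2) gives
$$tR_n(p)\ge\min_\pm I_\pm(-\varepsilon)\ge c\min_\pm m_\pm(s),$$
so that $R_n(p)/\sigma\to\infty$.

For the uniform statement, take any sequence $p_n\to p$ in $J$, and compute $s$ and $m_\pm$ at $p_n$. Then $m_\pm(sx)/s$ converges to $H'(t^{(p)})x_+$ and is bounded by $Cx_+$. The argument of part (i) applies unchanged and gives $R_n(p_n)/\sigma\to\sqrt{2/(\pi t^{(p)})}\,H'(t^{(p)})$. This limit is continuous in $p$, so $R_n/\sigma$ converges uniformly on $J$. We conclude by Corollary 2.2. □

*Corollary 3.2.* By Taylor's formula, $(\bar f-f)/\sigma\to b$ uniformly on compact sets. Fix $a\in\mathbb R$, and fix a compact band $\{|f-t|\le y_0\}$ free of critical points. Its complement contributes $o(\sigma)$ to $r(t+a\sigma)$. Inside the band, take $f=t+\sigma y$ as one of the local coordinates. Dominated convergence gives
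$$\frac{r_{\rm in}(t+a\sigma)}\sigma\to t\int\!\!\int_0^\infty\Phi\Big(\frac{a-b-y}{\sqrt t}\Big)\,dy\,d\nu=t\int\mathbb E\big(a-b+\sqrt t\,Z\big)_+\,d\nu.$$
The same holds for $r_{\rm out}$, with the negative part in place of the positive part. The difference of the two limits is $t\int(a-b)\,d\nu$, which changes sign at $a=\bar b$. Hence $(\tau-t)/\sigma\to\bar b$. Since $r_{\rm in}$ and $r_{\rm out}$ are monotone and their limits are continuous in $a$, $tR_n(p)/\sigma$ converges to the sum of the two limits at $a=\bar b$. □

## A Auxiliary result on Morse densities

**Lemma A.1.** *Let $f$ be a Lipschitz density of class $C^3$ whose critical points in $\{f>0\}$ are nondegenerate.*

*(i) If $d\ge3$, then $H$ is $C^1$ on $(0,\infty)$.*

*(ii) If $d=2$ and the saddle points at level $t>0$ are $x_1,\dots,x_k$, with $k\ge1$, then*
$$V_\pm(y)\sim2y\log(1/y)\sum_j|\det\nabla^2f(x_j)|^{-1/2}.$$

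*Proof.* (i) Use the Morse lemma and a partition of unity. Near a given positive level, the law of $f(X)$ is then a finite sum of images of continuous, compactly supported weights $w$. Each image is taken under a coordinate map or, up to a translation, under $\|x'\|^2-\|x''\|^2$, where $(x',x'')\in\mathbb R^i\times\mathbb R^j$ and $i+j=d$.

In the first case the image has a continuous density. In the second, let $\bar w(a,b)$ be the average of $w$ over $\{\|x'\|^2=a,\ \|x''\|^2=b\}$. If $i,j\ge1$, the density at $y$ is a constant times
$$\int_0^\infty\bar w(\xi+y_+,\xi+y_-)\,(\xi+y_+)^{i/2-1}(\xi+y_-)^{j/2-1}\,d\xi.$$
At most one exponent is negative, and it then equals $-1/2$. The integral is therefore continuous in $y$ by dominated convergence. If $ij=0$, the density is $(\pm y)_+^{d/2-1}$ times a continuous function, and is continuous as well.

(ii) Near $x_j$, choose coordinates in which $f=t+\xi_1\xi_2$. The volume element is continuous and equals $|\det\nabla^2f(x_j)|^{-1/2}$ at the origin. For every $\epsilon>0$, the set $\{0<\pm\xi_1\xi_2<y\}\cap[-\epsilon,\epsilon]^2$ has area equivalent to $2y\log(1/y)$. The regular points outside these squares and the local extrema contribute $O(y)$. Let $y\to0$ and then $\epsilon\to0$. □
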